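\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\bb{\mathbf{b}}
\newcommand\bd{\mathbf{d}}
\newcommand\be{\mathbf{e}}
\newcommand\bef{\mathbf{f}}
\newcommand\bg{\mathbf{g}}
\newcommand\bh{\mathbf{h}}
\newcommand\bu{\mathbf{u}}
\newcommand\bv{\mathbf{v}}
\newcommand\bw{\mathbf{w}}
\newcommand\by{\mathbf{y}}
\newcommand\bA{\mathbf{A}}
\newcommand\bI{\mathbf{I}}
\newcommand\bK{\mathbf{K}}
\newcommand\bM{\mathbf{M}}
\newcommand\bP{\mathbf{P}}
\newcommand\bR{\mathbf{R}}
\newcommand\bS{\mathbf{S}}
\newcommand\bW{\mathbf{W}}
\newcommand\bone{\mathbf{1}}
\newcommand\bzero{\mathbf{0}}
\newcommand\bfeta{\boldsymbol{\eta}}
\newcommand\blambda{\boldsymbol{\lambda}}
\newcommand\bphi{\boldsymbol{\phi}}
\newcommand\bpsi{\boldsymbol{\psi}}
\newcommand\mcG{\mathcal{G}}
\newcommand\mcS{\mathcal{S}}
\newcommand\mcU{\mathcal{U}}
\newcommand\mcX{\mathcal{X}}
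\newcommand\mcY{\mathcal{Y}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\DeclareMathOperator{\diag}{dg}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{The Price of Silence in Ripple-Type Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In ripple-type control, an agent that runs out of resources sends a beacon to its peers over a hotline network. Large gains spread the call quickly, but the beacons may then circulate forever. This paper asks how much time is lost by insisting that they die out. We count the steps needed to bring all violations within tolerance, in the worst case over monotone plants. A violation equal to the tolerance is assumed to move an agent by a fraction $\sigma\le1$ of its range per step. With $N$ agents and available links of diameter $D$, unrestricted gains achieve $1/\sigma+D+1$ steps. Every design whose beacons die out needs at least order $N/\sigma+D^2/\log(2+\sigma D)$ steps. Explicit gains on a spanning tree achieve order $N/\sigma+D^2/\log(2+\sigma D^2/N)$, which is optimal whenever $\sigma D^2\le N$, and on all paths, rings, and planar grids. The norm condition under which the scheme was introduced can be far more costly. On a family of trees with degrees at most three, and with $\sigma=1$, the best gains satisfying it need $\exp(\Theta(\sqrt N))$ steps, whereas the best gains whose beacons die out need $\Theta(N^2/\log N)$.
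\end{abstract}

\section{Introduction}\label{sec:intro}
After a line trips or a pump fails, a utility network may violate its voltage or pressure limits until the next central dispatch. Controllers that use only local readings cannot always remove such violations~\cite{NeedComm}. Singh, Cavraro, Bernstein, and Kekatos~\cite{Ripple} proposed \emph{ripple-type control} for this situation; see also~\cite{MED} for its use in voltage regulation. An agent first spends its own resources. Once saturated, it broadcasts the unmet part of its request to its peers, who treat that request in the same way. No model of the plant is needed.

It is shown in~\cite{Ripple} that the controls converge. If the plant is monotone and the gains satisfy a norm condition, then at every equilibrium the constraints hold and all beacons are off. The convergence rate and the choice of gains and hotline are left open there, and we know of no later bounds on them. The matter is delicate because beacons echo between saturated agents. Gains that amplify a call can keep it alive after the emergency is over, while gains that attenuate it can leave a distant helper almost idle. We therefore ask: \emph{how much recovery time does it cost to guarantee that the hotline falls silent?}

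The closest mathematical work concerns sandpiles and random walks. When the gains conserve requests, the scheme is a driven version of the divisible sandpile of Levine and Peres~\cite{LevinePeres}. Work on that model addresses final shapes and stabilization~\cite{LevinePeres}, \cite{BouRabee}, rather than the design of its weights. Weight design is the subject of the fastest mixing problem~\cite{Boyd}. There, Olesker-Taylor and Zanetti~\cite{OTZ} weight a breadth-first tree by subtree sizes to obtain a nearly uniform chain with relaxation time of order $D^2$, where $D$ is the diameter. Ikeda, Kubo, and Yamashita~\cite{IKY} use node degrees to obtain quadratic hitting times on every graph. We borrow both weightings. We also use the Chebyshev polynomial argument of Carne~\cite{Carne} and the logarithmic energy estimate of Moser~\cite{Moser}. These results do not by themselves answer the question. Ripple gains need not conserve requests, absorption by the agents is nonlinear, and recovery can finish before the associated walk has mixed.

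This paper makes three contributions, all for the worst case over monotone plants with a bounded local gain. First, it characterizes the designs that fall silent and proves a speed limit for all of them. Second, it gives a spanning-tree design that meets the limit within a logarithmic factor on every graph, and within a constant factor on graphs of small diameter, paths, rings, and planar grids. A simpler rule based on node degrees recovers in polynomial time on any connected hotline. Third, it shows that on some trees \emph{every} choice of gains allowed by the norm condition of~\cite{Ripple} takes superpolynomial time.

\section{System Modeling}\label{sec:model}
Consider $N\ge2$ agents with control inputs $\bu$.\footnote{\emph{Notation}: Vectors and matrices are boldface, and $\be_n$ is the $n$-th unit vector. Vector inequalities, $\min$, and $(\cdot)_+$ act entrywise. Matrix $\diag(\bv)$ is diagonal with diagonal $\bv$. Symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $m\sim n$ means that $m$ and $n$ are hotline neighbors. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants.} Each input is measured in units of its own range, so that $\bu\in[0,1]^N$. The agents in a set $\mcY$ observe outputs $\by=\mathrm{F}(\bu)$, which should satisfy $\by\ge\underline{\by}$. The violation is $f_n(\bu)=(\underline y_n-y_n(\bu))_+$ for $n\in\mcY$, and $f_n=0$ otherwise.

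\begin{assumption}\label{as:1}
The mapping $\mathrm{F}$ is continuous and nondecreasing, and $\mathrm{F}(\bone)\ge\underline{\by}$.
\end{assumption}

An \emph{instance} is a triple $(\mcY,\mathrm F,\underline{\by})$ obeying Assumption~\ref{as:1}, together with an initial control $\bu(0)$.

The available communication links form a connected undirected graph $\mcG_a$ of diameter $D$. A \emph{design} consists of a connected spanning subgraph $\mcG_c$ of $\mcG_a$, called the hotline, and two positive gain vectors $\bfeta_2,\bfeta_3$. Let $\bA$ be the adjacency matrix of $\mcG_c$. Starting from $\blambda(0)=\bzero$, the scheme of~\cite{Ripple} iterates
\begin{align*}
\hat\bu(t+1)&=\bu(t)+\diag(\bfeta_1)\bef(\bu(t))+\diag(\bfeta_2)\bA\blambda(t),\\
\blambda(t+1)&=\diag(\bfeta_3)\,(\hat\bu(t+1)-\bone)_+,\\
\bu(t+1)&=\min\{\hat\bu(t+1),\bone\}.
\end{align*}
The norm condition of~\cite{Ripple} reads
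\begin{equation}\label{eq:norm}
\|\diag(\bfeta_2)\diag(\bfeta_3)\bA\|<1.
\end{equation}
Changing the unit of $u_n$ rescales $\eta_{2,n}$ and $\eta_{3,n}$ by reciprocal factors, so our normalization does not affect~\eqref{eq:norm}.

Define the \emph{overflow} $\bb(t)=\diag(\bfeta_3)^{-1}\blambda(t)$ and the \emph{relay matrix}
\[
\bK=\diag(\bfeta_2)\bA\diag(\bfeta_3).
\]
This matrix is nonnegative and irreducible, and $\rho$ denotes its spectral radius. Since $\hat\bu=\bu+\bb$, the scheme obeys the balance
\begin{multline}\label{eq:balance}
\bu(t+1)-\bu(t)+\bb(t+1)\\=\diag(\bfeta_1)\bef(\bu(t))+\bK\bb(t).
\end{multline}
We call $\diag(\bfeta_1)\bef(\bu(t))$ the \emph{forcing}. Controls never decrease, so violations never increase.

\section{Problem Formulation}\label{sec:problem}
Fix a tolerance $\varepsilon>0$ and set
\[
\bfeta_1=(\sigma/\varepsilon)\bone,\qquad 0<\sigma\le1.
\]
A violation of size $\varepsilon$ then moves the local control by the fraction $\sigma$ of its range per step. The restriction $\sigma\le1$ expresses that local resources are tried first. Without it, such a violation would trigger a beacon before the effect of any local action had been measured.

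The \emph{recovery time} $T$ of a design is the least $t$ such that $\max_nf_n(\bu(t))<\varepsilon$ in every instance. A design is \emph{silent} if $\blambda(t)\to\bzero$ in every instance. Our goal is to determine
\[
T^\star=\min\{T:\ \text{the design is silent}\}.
\]

The plant can be eliminated from this problem. Let \emph{probe $n$} be the iteration with $\bu(0)=\bzero$ and with the forcing replaced by the constant $\sigma\be_n$.

\begin{lemma}\label{le:probe}
The recovery time is finite. It equals the least $t$ at which all $N$ probes have $\bu(t)=\bone$.
\end{lemma}

\begin{proof}
Suppose that, from some time on, entry $m$ of the right side of~\eqref{eq:balance} is at least a fixed positive number. Then agent $m$ saturates, and afterwards it overflows by at least that number in each step. Its neighbors are then in the same situation. Since $\mcG_c$ is connected, every probe reaches $\bone$ in finite time.

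Let all probes have $\bu(t)=\bone$, and suppose an instance has $f_n(\bu(t))\ge\varepsilon$. Its forcing was at least $\sigma\be_n$ at all earlier times. The update is nondecreasing in $\bu$, $\bb$, and the forcing, so the instance dominates probe $n$. Thus $\bu(t)=\bone$ and $\bef(\bu(t))=\bzero$, a contradiction.

Conversely, let probe $n$ have $u_m(t)=\theta<1$. Take $\mcY=\{n\}$, and let $y_n$ be a smooth nondecreasing function of $u_m$ that equals $\underline y_n-\varepsilon$ on $[0,\theta]$ and $\underline y_n$ at $1$. From $\bu(0)=\bzero$, this instance follows the probe up to time $t$, when its violation is still $\varepsilon$.
\end{proof}

\begin{proposition}\label{prop:silent}
A design is silent if and only if $\rho<1$.
\end{proposition}

\begin{proof}
In every instance $\bef(\bu(t))\to\bzero$. Otherwise some entry of the forcing stays bounded away from zero, and the first paragraph of the previous proof gives $\bu(t)=\bone$ eventually, which is a contradiction. By~\eqref{eq:balance}, $\bb(t+1)\le\diag(\bfeta_1)\bef(\bu(t))+\bK\bb(t)$. Hence $\rho<1$ implies $\bb(t)\to\bzero$.

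Now let $\rho\ge1$. Take $\mcY=\{n\}$ and $\bu(0)=\bone-\frac\sigma2\be_n$. Let $y_n$ be affine in $u_n$, with violation $\varepsilon$ initially and zero at $u_n=1$. Then $\bu(1)=\bone$ and $\bb(t+1)=\frac\sigma2\bK^t\be_n$. Pairing with the positive left Perron vector of $\bK$ shows that $\bb(t)\not\to\bzero$.
\end{proof}

We call $1-\rho$ the \emph{margin} of a silent design. Matrix $\bK$ is similar to the matrix in~\eqref{eq:norm}, so the norm condition implies silence.

If silence is not required, then $T\le1/\sigma+D+1$ is achievable. Indeed, the source of a probe overflows by time $\lfloor1/\sigma\rfloor+1$. With $\mcG_c=\mcG_a$ and large enough gains, saturation then advances by one hop per step.

\section{Speed Limits and Gain Design}\label{sec:results}
The proofs of the four propositions in this section are in the Appendix. The first one limits every silent design.

\begin{proposition}\label{prop:lower}
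Every silent design has $T\ge N/\sigma$. Suppose further that its margin is at least $\mu\ge0$, and that two sets of at least $k>0$ agents each are at distance at least $r>0$ in $\mcG_a$. Then
\begin{equation}\label{eq:lower}
T\ge\max\left\{\frac{k}{2\sigma}\,e^{r\sqrt{\mu/8}},\ \frac{r^2}{32\log(2+\sigma r^2/k)}\right\}.
\end{equation}
\end{proposition}

To approach this limit, choose node weights $a_n>0$ and a factor $z\in(0,1)$, and use the \emph{splitting gains}
\begin{equation}\label{eq:split}
\eta_{2,n}=a_n,\qquad \eta_{3,n}=\frac{z}{\sum_{m\sim n}a_m}.
\end{equation}
An agent then divides the fraction $z$ of its overflow among its neighbors, in proportion to their weights. Since $\bone^\top\bK=z\bone^\top$, we have $\rho=z$. By~\eqref{eq:balance}, the total control increase never exceeds the total forcing applied so far.

\begin{proposition}\label{prop:tree}
Let $0<\mu\le1/64$, and define
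\[
\Lambda=\log\Big(2+\frac{\sigma D^2}{N}\Big),\qquad
L=\min\Big\{\frac1{4\sqrt\mu},\ \frac{58D}{\Lambda}\Big\}.
\]
Let $\mcG_c$ be a breadth-first spanning tree of $\mcG_a$ with any root $o$. Write $p(m)$ for the parent of $m$, and $N_m$ for the number of agents in the subtree rooted at $m$. Use~\eqref{eq:split} with
\[
a_o=1,\qquad a_m=\frac{L+N_m}{a_{p(m)}},\qquad z=1-\frac1{16L^2}.
\]
This design has margin at least $\mu$, and
\begin{equation}\label{eq:upper}
T\le C\left(\frac N\sigma\,e^{CD\sqrt\mu}+\frac{D^2}{\Lambda}\right).
\end{equation}
\end{proposition}

Apply Proposition~\ref{prop:lower} to the first and last $\lceil D/3\rceil$ nodes of a shortest path of length $D$, with $k=r=D/3$. Apply Proposition~\ref{prop:tree} with $\mu=1/(64D^2)$. For every $\mcG_a$, this gives
\begin{equation}\label{eq:main}
c\left(\frac N\sigma+\frac{D^2}{\log(2+\sigma D)}\right)\le T^\star\le
C\left(\frac N\sigma+\frac{D^2}{\Lambda}\right).
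\end{equation}
The two sides differ by at most a logarithmic factor. The right side is the exact order of $T^\star$ in the following cases.
\begin{itemize}
\item If $\sigma D^2\le N$, then $T^\star=\Theta(N/\sigma)$. Once the diameter is at most $\sqrt{N/\sigma}$, further links can improve the recovery time by only a constant factor.
\item If two sets of at least $\alpha N$ agents are at distance at least $\alpha D$, then~\eqref{eq:lower} matches~\eqref{eq:upper}, up to constants depending on $\alpha$ in the prefactor and the exponent. This covers paths, rings, and planar grids. On such graphs a margin of order $1/D^2$ costs a constant factor, while a fixed margin forces time exponential in $D$.
\end{itemize}

The tree design discards links and uses subtree sizes. The next design keeps all links. An agent needs only its own degree, the degrees of its neighbors, and an upper bound on $N$.

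\begin{proposition}\label{prop:degree}
Let $T_0=\lfloor3N^2+2N/\sigma\rfloor+1$. On any connected hotline, use~\eqref{eq:split} with $a_n=\deg(n)^{-1/2}$ and $1-1/(2T_0)\le z<1$. Then $T\le T_0$, and
\[
T\le C\left(\frac N\sigma+\frac{N^2}{\log(2+\sigma N)}\right).
\]
\end{proposition}

The last expression is the order of $T^\star$ for a path. Up to a constant factor, the path is thus the slowest hotline on $N$ agents.

On regular graphs, the gains of Proposition~\ref{prop:degree} satisfy~\eqref{eq:norm}. On irregular graphs, no fast design may satisfy it. Call a path in a tree a \emph{stretch} if its two end nodes have degree at least three and its inner nodes have degree two.

\begin{proposition}\label{prop:norm}
Let $\mcG_a$ be a tree in which some path contains $k$ distinct stretches, each with at least $k$ links. Then every design satisfying~\eqref{eq:norm} has $T\ge e^{ck}$.
\end{proposition}

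Such trees exist with $N=O(k^2)$. The proof shows that, under~\eqref{eq:norm}, part of a call is lost wherever the product $\eta_{2,n}\eta_{3,n}$ changes from one agent to the next. If this product is nearly constant around a branch node, it must lie below $1/2$ by a fixed amount. At such a value, a stretch attenuates the call exponentially. A design must therefore either lose a fixed fraction at many stretches or face an exponential barrier in one of them.

\begin{remark}
The lower bounds do not rely on the flat responses used in Lemma~\ref{le:probe}. Consider only the linear plants $\mcY=\{n\}$, $y_n=2\varepsilon u_m$, $\underline y_n=2\varepsilon$, started at $\bzero$. Their forcing is at most $2\sigma\be_n$, and recovery requires $u_m>1/2$. If they all recover by time $T$, every probe with forcing $2\sigma\be_n$ has $\bu(T)\ge\bone/2$. Lemma~\ref{le:harnack} in the Appendix then holds with $4\sigma$ in place of $\sigma$. Propositions~\ref{prop:lower} and~\ref{prop:norm} follow with different constants.
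\end{remark}

\section{Worked Examples}\label{sec:examples}
Both examples take $\sigma=1$. The figures are proved bounds, not simulation results.

\paragraph{A Hub With a Tail}
Attach eight leaves and a path of twenty agents to a hub, so that $N=29$. Suppose all agents use the same gains and the design is silent. Then $\bK$ is a multiple of $\bA$. Lemma~\ref{le:harnack}, applied with $z=1$ to the Perron vector $\bpsi$ of $\bA$, gives $T\ge\max_n\psi_n/\min_n\psi_n$.

The hub has degree nine, so $\|\bA\|\ge3$. Going from the tip of the tail to the hub, the first ratio of consecutive entries of $\bpsi$ is at least $3$. Each later ratio is at least $2.6$, because $3-1/2.6>2.6$. Hence $T\ge2.6^{20}>10^8$. With the gains of Proposition~\ref{prop:degree}, the same hotline has $T\le2582$.

\paragraph{A Sparse Comb}
Let $k\ge4$ be even. Take a path with nodes $1-k/2,\dots,k^2+k/2-1$. Attach one leaf to each of the nodes $0,k,2k,\dots,k^2$, and two leaves to each end of the path. This tree has $N=k^2+2k+4$ agents and degrees at most three. Propositions~\ref{prop:lower} and~\ref{prop:tree} give
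\[
T^\star=\Theta(N^2/\log N).
\]
By Proposition~\ref{prop:norm}, every design obeying~\eqref{eq:norm} has $T\ge e^{c\sqrt N}$.

The exponent has the right order. Take the Perron vector of a $k$-cycle with one leaf, and repeat it periodically along the comb. Give each of the four end leaves half the value of the cycle node opposite the leaf. The result $\bpsi$ is a positive eigenvector of $\bA$, and so it is the Perron vector. Adjacent entries differ by a factor of at most three, so periodicity gives $B:=\max_n\psi_n/\min_n\psi_n\le2\cdot3^{k/2+1}$.

The uniform gains $\bK=z\bA/\|\bA\|$ satisfy~\eqref{eq:norm}. Their relay matrix is obtained from that of~\eqref{eq:split} with $a_n=\psi_n$ by conjugating with $\diag(\bpsi)$. Thus~\eqref{eq:hit} in the Appendix holds with $NB$ in place of $N$. By~\eqref{eq:commute}, the mean hitting times are at most $2N^2B^2$. For $z$ close enough to one, we obtain $T\le2N^2B^2+2NB+1$. The best recovery time under~\eqref{eq:norm} is therefore $\exp(\Theta(\sqrt N))$.

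The constants in Propositions~\ref{prop:tree} and~\ref{prop:norm} have not been optimized. In particular, the proof of Proposition~\ref{prop:norm} yields a very small $c$, so the second example is an asymptotic separation.

\section{Conclusions}
Requiring the beacons to die out raises the worst-case recovery time of ripple-type control from at most $1/\sigma+D+1$ to about $N/\sigma+D^2$, up to the logarithms in~\eqref{eq:main}. Gains that split each request among the neighbors on a spanning tree attain this order. The norm condition also guarantees silence, but on some trees it excludes every design with polynomial recovery time. Three questions remain open: closing the logarithmic gap in~\eqref{eq:main} for each individual graph, attaining~\eqref{eq:upper} without discarding links, and finding the largest slowdown that the norm condition can cause.

\appendix
Two consequences of the balance equation are used throughout. The first gives the lower bounds and the second gives the upper bounds.

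\begin{lemma}\label{le:harnack}
Let $0<z\le1$, and let $\bg\ge\bzero$ satisfy $z\bK^\top\bg\le\bg$. Then, for every $n$,
\[
g_n\ge\frac{z^T}{\sigma T}\,\bone^\top\bg .
\]
\end{lemma}

\begin{proof}
Multiply the balance of probe $n$ by $z^{t+1}\bg^\top$ to get
\begin{multline*}
z^{t+1}\bg^\top\big(\bu(t+1)-\bu(t)\big)+z^{t+1}\bg^\top\bb(t+1)\\
\le\sigma g_n+z^t\bg^\top\bb(t).
\end{multline*}
Sum over $0\le t<T$. The overflow terms telescope, with $\bb(0)=\bzero$ and $\bb(T)\ge\bzero$. The increments of $\bu$ are nonnegative and add up to $\bone$ by Lemma~\ref{le:probe}.
\end{proof}

\begin{lemma}\label{le:fill}
If probe $n$ has $u_m(t)<1$, then
\begin{equation}\label{eq:fill}
\sigma\sum_{s=0}^{t-1}(t-s)[\bK^s]_{mn}\le\sum_{s=0}^{t-1}[\bK^s\bone]_m .
\end{equation}
The same holds after column $m$ of $\bK$ is set to zero.
\end{lemma}

\begin{proof}
Let $\bw(s)=\sum_{i\le s}\bb(i)$, which is the sandpile odometer of~\cite{LevinePeres}. Summing the balance and using $\bu(s)\le\bone$ gives
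\[
\bw(s)\ge s\sigma\be_n-\bone+\bK\bw(s-1).
\]
Iterating from $\bw(0)=\bzero$ yields $\bw(t)\ge\sum_{s<t}\bK^s((t-s)\sigma\be_n-\bone)$. Since $u_m(t)<1$, we have $w_m(s)=0$ for all $s\le t$. This proves~\eqref{eq:fill}. It also shows that column $m$ of $\bK$ can be zeroed in the recursion.
\end{proof}

\emph{Proof of Proposition~\ref{prop:lower}.}
Apply Lemma~\ref{le:harnack} with $z=1$ to the left Perron vector of $\bK$, and sum over $n$. This gives $T\ge N/\sigma$.

Let $\mcS_1,\mcS_2$ be the two sets, and put $z=e^{-\zeta}$ with $\zeta\ge0$. For $i=1,2$, consider the vectors $\bg\ge\bzero$ that satisfy $z\bK^\top\bg\le\bg$ and are at least one on $\mcS_i$. A multiple of the Perron vector qualifies. The family is closed under entrywise infima, so it has a least member $\bg^i$. For $m\notin\mcS_i$ we have $[z\bK^\top\bg^i]_m=g^i_m$, since otherwise $g^i_m$ could be lowered.

Set $\kappa=kz^T/(\sigma T)$, which is at most one. Lemma~\ref{le:harnack} gives $\bg^i\ge\kappa\bone$. Thus $\bg^1/\kappa$ belongs to the family of $\mcS_2$, and vice versa. By minimality,
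\begin{equation}\label{eq:compare}
\kappa\bg^2\le\bg^1\le\kappa^{-1}\bg^2 .
\end{equation}

Let $\bW=\diag(\bfeta_2)^{1/2}\diag(\bfeta_3)^{-1/2}$. The matrix $\bS=\bW\bK^\top\bW^{-1}$ is symmetric, so $\|\bS\|=\rho$. The positive vectors $\bh^i=\bW\bg^i$ also satisfy~\eqref{eq:compare}. By induction on $s$, we have $[\bS^s\bh^i]_m=z^{-s}h^i_m$ whenever $m$ is at distance at least $s$ from $\mcS_i$ in $\mcG_a$.

Put $j=\lceil r/2\rceil$, and let $\mcX_i$ be the set of agents at distance at least $j$ from $\mcS_i$. Every agent lies in $\mcX_1$ or $\mcX_2$. Let $Q_j$ be the Chebyshev polynomial of the first kind of degree $j$, and let $q=Q_j(1/(z\rho))$. On $\mcX_i$, the vector $Q_j(\bS/\rho)\bh^i$ equals $q\bh^i$. Since $\|Q_j(\bS/\rho)\|\le1$, the restriction of $\bh^i$ to $\mcX_i$ satisfies $\|\bh^i_{\mcX_i}\|\le\|\bh^i\|/q$. Using~\eqref{eq:compare} twice,
\[
\|\bh^1\|\le\|\bh^1_{\mcX_1}\|+\kappa^{-1}\|\bh^2_{\mcX_2}\|
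\le\frac{1+\kappa^{-2}}{q}\,\|\bh^1\|.
\]
Hence $q\le2\kappa^{-2}$.

Write $1/(z\rho)=\cosh\theta$ with $\theta>0$. From $e^{\zeta+\mu}\le\cosh\theta\le e^{\theta^2/2}$ we get $\theta\ge\sqrt{2(\zeta+\mu)}$. Also $q=\cosh(j\theta)\ge e^{r\theta/2}/2$. Taking logarithms,
\[
\log\frac{2\sigma T}{k}\ge r\sqrt{\frac{\zeta+\mu}{8}}-\zeta T .
\]
The choice $\zeta=0$ gives the first bound in~\eqref{eq:lower}. The choice $\zeta=r^2/(32T^2)$ gives $32T\log(2\sigma T/k)\ge r^2$. This implies the second bound if $T\le r^2/2$, and that bound is trivial otherwise. \hfill$\square$

\medskip
\emph{The walk behind the splitting gains.}
Under~\eqref{eq:split} we have $\bK=z\bP^\top$, where $\bP$ is the transition matrix of the reversible random walk with conductances $\gamma_{mn}=a_ma_n$ on the hotline links. Let $\Gamma_m=\sum_{n\sim m}\gamma_{mn}$. The stationary law is $\pi_m=\Gamma_m/\sum_n\Gamma_n$. Let $\tau_m\ge0$ be the first time the walk is at $m$. The commute time identity and Rayleigh monotonicity~\cite[Chs.~9--10]{LevinPeres} give, for any path from $n$ to $m$,
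\begin{equation}\label{eq:commute}
\EE_n\tau_m\le\Big(\sum_l\Gamma_l\Big)\sum_{(i,j)\in\text{path}}\gamma_{ij}^{-1}.
\end{equation}
With column $m$ of $\bK$ zeroed, entry $(m,l)$ of its $s$-th power is $z^s\PP_l(\tau_m=s)$. The right side of~\eqref{eq:fill} is then at most $N$. Therefore, if $z^t\ge1/2$ and probe $n$ has $u_m(t)<1$,
\begin{equation}\label{eq:hit}
\EE_n(t-\tau_m)_+\le2N/\sigma .
\end{equation}

\medskip
\emph{Proof of Proposition~\ref{prop:tree}.}
Since $\Lambda\le\log(2+D)$ and $\mu\le1/64$, we have $L\ge2$. The margin is $\nu:=1/(16L^2)\ge\mu$. The link from $m$ to its parent has conductance $\gamma_m=L+N_m$. The tree has depth at most $D$, so $\sum_{m\ne o}N_m\le ND$. Consequently,
\begin{equation}\label{eq:pimin}
1/\pi_{\min}\le2N(1+D/L)\le2Ne^{D/L}.
\end{equation}

\emph{Step 1: Reaching the root.} For $m\neq o$, let
\[
\beta_m=\frac{N_m}{L\gamma_m}-\nu\in\Big(0,\frac1L\Big).
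\]
Define $\phi_o=1$ and $\phi_m=(1-\beta_m)\phi_{p(m)}$, so that $e^{-2D/L}\le\phi_m\le1$. For $m\ne o$, with $l$ ranging over the children of $m$,
\begin{align*}
&\Gamma_m\Big(\frac{[\bP\bphi]_m}{\phi_m}-1-\nu\Big)\\
&\quad=\gamma_m\Big(\frac{\beta_m}{1-\beta_m}-\nu\Big)-\sum_l\gamma_l(\beta_l+\nu)\\
&\quad\ge\gamma_m(\beta_m+\beta_m^2-\nu)-\frac{N_m-1}{L}\\
&\quad=\gamma_m(\beta_m^2-2\nu)+\frac1L .
\end{align*}
This is nonnegative. Indeed, if $N_m\le L$, then $2\nu\gamma_m\le1/(4L)$. If $N_m>L$, then $\beta_m\ge7/(16L)$ and $\beta_m^2\ge2\nu$.

Thus, for the walk $X_s$, the process $(1+\nu)^{-s}\phi_{X_s}$ stopped at $\tau_o$ is a submartingale. It follows that, for all $m$ and $t$,
\begin{equation}\label{eq:laplace}
e^{-2D/L}\le\PP_m(\tau_o\le t)+(1+\nu)^{-t}.
\end{equation}
Let $t_0=\lceil32L(2D+L)\rceil$. Then $(1+\nu)^{-t_0}\le e^{-\nu t_0/2}\le e^{-2D/L-1}$, and so
\begin{equation}\label{eq:delta}
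\PP_m(\tau_o\le t_0)\ge\delta:=\tfrac12e^{-2D/L}.
\end{equation}

\emph{Step 2: Going between any two agents.} Let $G_t(n,m)=\sum_{s\le t}[\bP^s]_{nm}$. The spectral decomposition of a reversible chain gives $[\bP^{2s}]_{oo}\ge\pi_o$, so $G_{t_0}(o,o)\ge\pi_ot_0/2$. By~\eqref{eq:delta}, the strong Markov property at $\tau_o$, and reversibility,
\begin{align*}
G_{3t_0}(n,m)&\ge\delta\,G_{2t_0}(o,m)=\delta\frac{\pi_m}{\pi_o}G_{2t_0}(m,o)\\
&\ge\delta^2\frac{\pi_m}{\pi_o}G_{t_0}(o,o)\ge\frac{\delta^2\pi_mt_0}{2}.
\end{align*}

\emph{Step 3: Saturation.} Suppose probe $n$ has $u_m(t)<1$ for some $t>3t_0$. By Step~2, the left side of~\eqref{eq:fill} is at least $\sigma(t-3t_0)z^{3t_0}\delta^2\pi_mt_0/2$. Stationarity gives $\sum_l[\bP^s]_{lm}\le\pi_m/\pi_{\min}$, so the right side is at most $\pi_m/(\nu\pi_{\min})$. Moreover, $1/\nu\le t_0/2$ and $z^{3t_0}\ge e^{-6\nu t_0}\ge e^{-24D/L-18}$. Together with~\eqref{eq:pimin}, these estimates bound $t$, and Lemma~\ref{le:probe} yields
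\[
T\le3t_0+C\,\frac N\sigma\,e^{29D/L}.
\]
Since $L\le58D/\Lambda$ and $\Lambda\ge\log2$, we have $t_0\le CD^2/\Lambda$. With $x=\sigma D^2/N$, the definition of $L$ gives $e^{29D/L}\le e^{116D\sqrt\mu}+\sqrt{2+x}$. Finally,
\begin{equation}\label{eq:sqrt}
\sqrt{2+x}\le\frac{2+x}{\log(2+x)}\le3+\frac{x}{\log(2+x)},
\end{equation}
and~\eqref{eq:upper} follows. \hfill$\square$

\medskip
\emph{Proof of Proposition~\ref{prop:degree}.}
Since $2\gamma_{ij}\le1/\deg(i)+1/\deg(j)$, we have $\sum_l\Gamma_l\le N$. A node is adjacent to at most three nodes of a shortest path, so the degrees along such a path sum to at most $3N$. As $2\gamma_{ij}^{-1}\le\deg(i)+\deg(j)$, the sum of $\gamma_{ij}^{-1}$ along the path is at most $3N$. By~\eqref{eq:commute}, $\EE_n\tau_m\le3N^2$, which is the quadratic bound of~\cite{IKY}. Now $z^{T_0}\ge1/2$, and~\eqref{eq:hit} fails at $t=T_0$. Hence $T\le T_0$.

For the second bound, let $L=4N/\log(2+\sigma N)\ge2$ and $\nu=1/(16L^2)$. The vector $g_l=\EE_l(1+\nu)^{-\tau_m}$ is positive and satisfies $g_m=1$ and $\bP\bg\le(1+\nu)\bg$. With the sums on the right running over links,
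\begin{align*}
\nu N\ge\sum_l\Gamma_l\Big(\frac{[\bP\bg]_l}{g_l}-1\Big)
&=\sum_{(i,j)}\gamma_{ij}\Big(\frac{g_i}{g_j}+\frac{g_j}{g_i}-2\Big)\\
&\ge\sum_{(i,j)}\gamma_{ij}\log^2\frac{g_i}{g_j}.
\end{align*}
The Cauchy--Schwarz inequality along a shortest path from $n$ to $m$ gives $|\log g_n|\le\sqrt{3\nu}\,N\le2N/L$. Therefore
\[
e^{-2N/L}\le\PP_n(\tau_m\le t)+(1+\nu)^{-t}.
\]
As in the passage from~\eqref{eq:laplace} to~\eqref{eq:delta}, we get $\PP_n(\tau_m\le t_0)\ge\frac12e^{-2N/L}$ for $t_0=\lceil32L(2N+L)\rceil$.

By Lemma~\ref{le:probe}, some probe has an unsaturated agent at time $T-1<T_0$. Applying~\eqref{eq:hit} at that time yields
\[
T-1\le t_0+\frac{4N}{\sigma}\sqrt{2+\sigma N}.
\]
The claim follows from~\eqref{eq:sqrt} with $x=\sigma N$. \hfill$\square$

\medskip
\emph{Proof of Proposition~\ref{prop:norm}.}
Here $\mcG_c=\mcG_a$. The design is silent, so $T\ge N\ge2$. After decreasing $c$, it suffices to treat large $k$. Number the $k$ stretches in their order along the path, and let $o$ be the first node of the first one.

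\emph{Step 1: A positive solution of polynomial range.} Put $z=1-1/(2T)$, $d_m=z\eta_{2,m}\eta_{3,m}$, and $\bM=\diag(\bd)\bA$. Then $\|\bM\|<z$. In particular $d_m<1$, and the entries of $\bR=(\bI-\bM)^{-1}$ are at most $2T$.

Row $m$ of $(\bI-z\bK)^{-1}$ meets the hypothesis of Lemma~\ref{le:harnack}, and its $m$-th entry is at least one. As $z^T\ge1/2$ and $\sigma\le1$, all its entries are at least $1/(2T)$. The matrices $z\bK$ and $\bM$ are diagonally similar, so $R_{mn}R_{nm}\ge(2T)^{-2}$. Thus $R_{mn}\ge(2T)^{-3}$.

Let $\xi_m=R_{mo}/d_m$. From $\bR=\bI+\bM\bR$,
\begin{equation}\label{eq:xi}
\xi_m=\sum_{n\sim m}d_n\xi_n\qquad(m\ne o).
\end{equation}
For $m\ne o$ it follows that $(2T)^{-3}\le\xi_m\le2TN\le(2T)^2$. Give each link the weight $\gamma_{mn}=\xi_m\xi_n$. Any two weights $\gamma,\gamma'$ of links not touching $o$ satisfy
\begin{equation}\label{eq:range}
\gamma/\gamma'\le(2T)^{10}.
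\end{equation}

\emph{Step 2: Changes of gain cause losses.} We claim that every node set $\mcU$ with $o\notin\mcU$ satisfies
\begin{equation}\label{eq:loss}
\sum_{(m,n)\text{ inside }\mcU}\gamma_{mn}(d_m-d_n)^2
\le4\sum_{(m,n)\text{ leaving }\mcU}\gamma_{mn}.
\end{equation}
Let $v_m=(1+d_m)\xi_m$ on $\mcU$, and $v_m=0$ elsewhere. The norm condition gives $\bv^\top\bM\bv\le\|\bv\|^2$. By~\eqref{eq:xi},
\[
\|\bv\|^2=\sum_{m\in\mcU}\sum_{n\sim m}(1+d_m)^2d_n\gamma_{mn}.
\]
A link leaving $\mcU$ contributes at most $4\gamma_{mn}$ to $\|\bv\|^2$, and nothing to $\bv^\top\bM\bv$. A link inside $\mcU$ contributes to $\bv^\top\bM\bv-\|\bv\|^2$ its weight times
\begin{multline*}
(d_m+d_n)(1+d_m)(1+d_n)-(1+d_m)^2d_n\\
-(1+d_n)^2d_m=(d_m-d_n)^2 .
\end{multline*}
This proves~\eqref{eq:loss}.

\emph{Step 3: Cells.} For $1\le i\le q:=\lfloor k/2\rfloor$, let cell $i$ consist of the links of stretch $2i$, the four path links preceding it, and one link that leaves the path at the first node of that stretch. For $k\ge5$, the cells are disjoint and avoid $o$. Let $\underline\gamma_i$ be the least weight of a path link in cell $i$. Let $E_i$ be the sum of $\gamma_{mn}(d_m-d_n)^2$ over all links of the cell.

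Cut the path link of least weight in cell $i$, and let $\mcU$ be the component not containing $o$. It contains all later cells, so~\eqref{eq:loss} gives
\begin{equation}\label{eq:tail}
\Sigma_{i+1}\le4\underline\gamma_i,\qquad\text{where }\Sigma_i:=\sum_{l\ge i}E_l .
\end{equation}
Fix $\omega=10^{-4}$. There are two cases.

\emph{Case 1)} Suppose $E_i\ge\omega^2\underline\gamma_i$ for all $i$. Then~\eqref{eq:tail} gives $\Sigma_i\ge(1+\omega^2/4)\Sigma_{i+1}$, and hence
\[
4\underline\gamma_1\ge\Sigma_2\ge(1+\omega^2/4)^{q-2}\,\omega^2\underline\gamma_q .
\]
By~\eqref{eq:range}, $T\ge e^{ck}$ for large $k$.

\emph{Case 2)} Suppose $E_i<\omega^2\underline\gamma_i$ for some $i$. Then $d$ changes by less than $\omega$ across each path link of that cell. Let $j$ be the first node of its stretch, $j^+$ the next node, and $j'$ the chosen neighbor of $j$ off the path.

We first show that $d_j\le0.496$. Suppose not. By~\eqref{eq:xi},
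\[
\gamma_{jj'}\ge d_j\xi_j^2\ge d_jd_{j^+}\gamma_{jj^+}\ge\underline\gamma_i/9,
\]
so $|d_j-d_{j'}|<3\omega$. Hence $d>0.495$ at $j'$ and at the nine path nodes centered at $j$. Let $\bv$ take the values $1,2,3,4,5,4,3,2,1$ on those nine nodes, the value $2$ at $j'$, and zero elsewhere. Then $\bv^\top\bA\bv=180$ and $\|\bv\|^2=89$. This gives $\bv^\top\bM\bv>0.495\cdot180>\|\bv\|^2$, contradicting $\|\bM\|<1$.

Next, consider an initial segment of the stretch on which $d\le0.498$. If $m$ is an inner node of the segment, with neighbors $m^\pm$, then~\eqref{eq:xi} gives
\[
\xi_{m^-}+\xi_{m^+}\ge\Big(2+\frac1{125}\Big)\xi_m .
\]
Move in either direction from a node where $\xi$ is least on the segment. By induction, $\xi$ does not decrease in the first step, and it grows by a factor of at least $126/125$ in every later step. Consecutive link weights therefore grow by at least that factor. Summing two geometric series gives $\sum\gamma_{mn}^{-1}\le252/\underline\gamma_i$ over the segment. By the Cauchy--Schwarz inequality, every node $m$ of the segment has
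\[
|d_m-d_j|\le\big(252\,E_i/\underline\gamma_i\big)^{1/2}<16\,\omega .
\]
The next node of the stretch thus has $d<0.496+17\omega<0.498$, and the segment can be extended.

By induction, the segment may be taken to be the whole stretch. At least $k/2$ of its links lie on one side of the minimum of $\xi$. Thus~\eqref{eq:range} gives $(126/125)^{k/2-1}\le(2T)^{10}$, and again $T\ge e^{ck}$ for large $k$. \hfill$\square$

\end{document}
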